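\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title{Existence of Pivotal Self-normalizers for\\ Non-linear Spectral Density Integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Self-normalization with sequential periodograms gives pivotal limits for linear integrals of a spectral density $f$, but non-linear integrals bring further Gaussian components into the limit. We ask whether another normalizer, computed from the same sequential estimates, can always restore the pivot. It cannot: for a large class of integrals, including $\int\log(1+f)$, no continuous normalizer is pivotal, even for Gaussian processes. For polynomials in $f$, in contrast, there are normalizers with an exact Student limit. For $\int f^2$ and unknown innovation kurtosis, a pivotal quadratic normalizer of rank $q$ exists if and only if it may use sample fractions as small as $\e^{-2\pi q/\sqrt3}$. We also show that the usual normalizer is pivotal for Gaussian processes precisely for powers and the logarithm.
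\end{abstract}

\section{Introduction}

Many characteristics of a stationary time series with spectral density $f$ can be written as
\begin{align}\label{target}
\Phi=\int_{-\pi}^{\pi}w(\lambda)\phi(f(\lambda))\dd\lambda .
\end{align}
The choice $\phi(x)=x$ gives autocovariances, $x^2$ appears in distances from white noise, and $\log x$ in the prediction error. For a signal observed in white noise, $\log(1+x)$ gives the information rate and $x/(1+x)$ the error of the Wiener filter. Estimators of $\Phi$ built from a non-linear function of the periodogram go back to \citet{Tan}; see also \citet{DC,FMS,Sak} and, for random trigonometric polynomials, \citet{AP}. Their variances are complicated, which makes self-normalization \citep{Lob,Shao} attractive. \citet{DK} obtain a pivotal self-normalized limit for linear $\phi$. For $\phi(x)=x^2$ they find a second Gaussian component in the sequential limit, and they ask which functions $\phi$ lead to a pivot.

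The normalizer, however, is the statistician's choice. \citet{Hong} use a range, and \citet{HM} design a normalizer that copes with a non-stationary variance. One may also change the estimator: smoothing the periodogram leads back to a Brownian limit, at the price of a bandwidth \citep{vDD}. This article keeps the bandwidth-free estimator and asks whether \emph{any} normalizer computed from its sequential path is pivotal. To our knowledge, this question has not been considered. The answer is negative for a large class of functions that includes $\log(1+x)$ and $x/(1+x)$, and positive for linear combinations of the functions $x^p(\log x)^n$. For $\phi(x)=x^2$ we determine exactly how much of the path a quadratic normalizer needs. We also answer the question of \citet{DK} for their normalizer and the integral form of the estimator. All of this rests on a sequential limit theorem for general $\phi$.

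Section~\ref{results} states the results and Section~\ref{discussion} discusses their scope. Section~\ref{proofs} contains the proofs, which draw on five lemmas in Appendix~\ref{aux}.

\section{Results}\label{results}

Let $\M$ be the class of linear processes
\begin{align}\label{model}
X_k=\sum_{j\in\mathbb Z}\psi_j\varepsilon_{k-j},\qquad \sum_{j\in\mathbb Z}|j|^\alpha|\psi_j|<\infty,\qquad\alpha\in(1/2,1],
\end{align}
with strictly positive spectral density $f$. The innovations are i.i.d.\ and centered, with unit variance, finite moments of all orders and fourth cumulant $\kappa_4>-2$. The subclass with Gaussian innovations is $\M_0$. The weight $w$ is symmetric, bounded, almost everywhere continuous and not almost everywhere zero.

A non-constant continuous function $g\colon(0,\infty)\to\R$ is \emph{admissible} if $|g(y)|\le C(y^{-a}+y^b)$ for some $0\le a<1/4$ and $b,C\ge0$. It is \emph{smooth} if, in addition, $g\in C^\infty[0,\infty)$ and each derivative grows at most polynomially. We assume that
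\begin{align}\label{laplace}
\phi(x)=\int_0^\infty g(xy)\e^{-y}\dd y
\end{align}
for an admissible $g$, which is then unique. For instance, $\phi(x)=x^p$ corresponds to $g(y)=y^p/\Gamma(p+1)$, and $\phi(x)=\log x$ to $g(y)=\log y-\Gamma'(1)$. Following \citet{Tan}, we estimate $\Phi$ from the first $m$ observations by
\[
\widehat\Phi_m=\int_{-\pi}^\pi w(\lambda)g(I_m(\lambda))\dd\lambda,\qquad I_m(\lambda)=\frac1{2\pi m}\bigg|\sum_{k=1}^mX_k\e^{-\ii k\lambda}\bigg|^2 .
\]
For a fixed $s_0\in(0,1)$, the sequential estimator and its error process are
\[
\Phi_N(s)=\widehat\Phi_{\lfloor sN\rfloor},\qquad \G_N(s)=\sqrt N\big(\Phi_N(s)-\Phi\big),\qquad s\in\D=[s_0,1].
\]

\subsection{Limit process}

With $\sinc x=\sin(x)/x$, define for $k\ge1$
\[
a_k(x)=\frac{x^k\phi^{(k)}(x)}{k!},\qquad b_k=\frac1\pi\int_\R\sinc^{2k}x\dd x,\qquad \mathbb G_k(s)=\frac{\mathbb B_k(s^{2k-1})}{s^k},
\]
where the $\mathbb B_k$ are independent Brownian motions. Put
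\begin{align}\label{tau}
\tau_k=4\pi b_k\int_{-\pi}^\pi w^2a_k^2(f)\dd\lambda+\mathbf 1_{\{k=1\}}\kappa_4\eta^2,\qquad \eta=\int_{-\pi}^\pi w\,a_1(f)\dd\lambda .
\end{align}
These weights are non-negative, with a finite and positive sum, by Lemma~\ref{laguerre} and the Cauchy--Schwarz inequality.

\begin{theorem}\label{fclt}
Let $X\in\M_0$ with $g$ admissible, or $X\in\M$ with $g$ smooth. Then, for every finite measure $\rho$ on $\D$,
\[
\G_N\stackrel d\longrightarrow\G=\sum_{k=1}^\infty\sqrt{\tau_k}\,\mathbb G_k\qquad\text{in }L^2(\rho).
\]
If $X\in\M_0$ and $g$ is smooth, the convergence also holds in $\ell^\infty(\D)$.
\end{theorem}

\begin{remark}
For $g(y)=y^2$, $w\equiv1$ and Gaussian white noise, we get $\tau_1=8/\pi^2$ and $\tau_2=4/(3\pi^2)$. This is the covariance in Proposition~2.2 of \citet{DK}, where weak convergence is left open. At $s=1$, the theorem parallels Theorems~1 and~2 of \citet{AP}, which concern i.i.d.\ symmetric coefficients. The variance stated for powers by \citet{Sak} corresponds to $\tau_1$ alone.
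\end{remark}

A \emph{normalizer} is a map $V$ from the bounded Borel functions on $\D$ to $[0,\infty)$ that is continuous in the supremum norm, does not vanish identically on $C(\D)$, and satisfies
\[
V(cx+c')=|c|\,V(x),\qquad c,c'\in\R .
\]
It is \emph{quadratic} if $V(x)=\|Ax\|$ for a bounded linear operator $A$ from some $L^2(\rho)$ into a separable Hilbert space. Its \emph{rank} is then that of $A$, and we may assume $\rho(\{1\})>0$. Theorem~\ref{fclt} gives
\begin{align}\label{ratio}
\frac{\Phi_N(1)-\Phi}{V(\Phi_N)}\stackrel d\longrightarrow T=\frac{\G(1)}{V(\G)}\qquad\text{in }[-\infty,\infty]
\end{align}
for all quadratic normalizers, and for all normalizers if $X\in\M_0$ and $g$ is smooth. We call $V$ \emph{pivotal} on a class of processes if $T$ is almost surely finite and has the same law throughout the class.

\subsection{Usual normalizer}

The normalizer of \citet{DK} is $V_0(x)=\big(\int_\D(x(s)-x(1))^2\dd s\big)^{1/2}$.

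\begin{theorem}\label{boxcox}
\begin{enumerate}
\item[\textnormal{(a)}] Let $g$ be admissible. Then $V_0$ is pivotal on $\M_0$ if and only if
\[
\phi(x)=c_0+c_1x^p\qquad\text{or}\qquad\phi(x)=c_0+c_1\log x
\]
for some constants $c_0,c_1,p$. In this case every quadratic normalizer is pivotal on $\M_0$.
\item[\textnormal{(b)}] Let $g$ be smooth. Then $V_0$ is pivotal on $\M$ if and only if $\phi$ is affine.
\end{enumerate}
\end{theorem}

Several components in the limit are therefore not in themselves an obstacle, which qualifies the conclusion drawn by \citet{DK}. For $\phi(x)=x^2$ and Gaussian innovations, $\tau_1=6\tau_2$ for every $f$. Thus $V_0$ is pivotal, although the law of $T$ differs from that of the linear case. The pivot is lost once the kurtosis is unknown.

\subsection{General normalizers}

Our main result shows that in many cases no choice of $V$ helps.

\begin{theorem}\label{none}
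Let $g$ be smooth with $g^{(k)}(0)\ne0$ for all $k\ge1$. For every $s_0\in(0,1)$ and every normalizer $V$, there is at most one $c>0$ for which
\begin{align}\label{coverage}
\lim_{N\to\infty}\PP\big(|\Phi_N(1)-\Phi|\le c\,V(\Phi_N)\big)
\end{align}
takes the same value for all $X\in\M_0$. In particular, no normalizer is pivotal on $\M_0$.
\end{theorem}

The theorem applies to $\phi(x)=\log(1+x)$, where $g(y)=\int_0^y(1-\e^{-t})t^{-1}\dd t$, and to $\phi(x)=x/(1+x)$, where $g(y)=1-\e^{-y}$. It also applies to $g(y)=\log(y+y_0)$ for every $y_0>0$, whereas for $y_0=0$ every quadratic normalizer is pivotal on $\M_0$.

For other functions, such as $x\log x$ or $x+x^2$, the usual normalizer fails but can be replaced.

\begin{theorem}\label{some}
Let $\phi$ be a non-constant finite linear combination of functions $x^p(\log x)^n$ with $p>-1/4$ and $n\in\mathbb N_0$. For every $q\in\mathbb N$ there are an $s_0>0$ and a quadratic normalizer such that $T$ has Student's $t_q$ distribution throughout $\M_0$. The normalizer uses finitely many values of $\Phi_N$ and does not depend on $w$. If $\phi$ is a polynomial, the same holds throughout $\M$.
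\end{theorem}

A $C^\infty$ function on an interval is a polynomial if at each point one of its derivatives vanishes \citep{CS}. The last two theorems therefore yield a characterization.

\begin{corollary}
Let $g$ be smooth. If $g$ is a polynomial, then each shift $g(\cdot+y_0)$, $y_0\ge0$, admits a pivotal normalizer on $\M$ for some $s_0$. Otherwise some shift admits none, even on $\M_0$ and for any $s_0$.
\end{corollary}

\subsection{Quadratic case}

For the squared spectral density, the admissible values of $s_0$ can be found exactly. Put $\varrho=\e^{-2\pi/\sqrt3}\approx0.0266$ and
\[
\Delta(x)=x(1)+\sqrt\varrho\,x(\varrho)-2\int_\varrho^1\frac{x(s)}{\sqrt s}\cos\Big(\frac{\sqrt3}2\log s\Big)\dd s .
\]

\begin{theorem}\label{threshold}
Let $\phi(x)=x^2$ and $q\in\mathbb N$. A quadratic normalizer of rank at least $q$ that is pivotal on $\M$ exists if and only if
\[
s_0\le\e^{-2\pi q/\sqrt3}.
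\]
In this case $T$ has the $t_q$ distribution throughout $\M$ for the normalizer given by
\begin{align}\label{Vq}
V_q^2(x)=\frac{\sqrt3}{4\pi q}\sum_{j=0}^{q-1}\varrho^{\,j}\,\Delta^2\big(x(\varrho^{\,j}\,\cdot)\big).
\end{align}
\end{theorem}

Each degree of freedom thus shortens the smallest subsample by a factor of about $37.6$, and on $[1/2,1]$ no quadratic normalizer is pivotal on $\M$. On such short intervals, however, the critical values of the linear case remain valid.

\begin{proposition}\label{conservative}
Let $\phi$ be a polynomial of degree $d\ge1$ and let $s_0\ge\e^{-\pi/\sqrt{2d-1}}$. For every quadratic normalizer, every $X\in\M$ and every $c>0$,
\[
\PP(|T|>c)\le\PP\big(|\mathbb G_1(1)|>c\,V(\mathbb G_1)\big).
\]
For $s_0=1/2$ this covers all $d\le10$.
\end{proposition}

\section{Discussion}\label{discussion}

In logarithmic time, the limit of the sequential estimator is a sum of Ornstein--Uhlenbeck processes with rates $1/2,3/2,\dots$. Our results depend on the linear span of the covariances that arise as $f$ varies. For Gaussian processes, this span is one-dimensional exactly for powers and the logarithm, and then every quadratic normalizer works. If it is finite-dimensional, one can build contrasts that behave alike under all its members, as \citet{Sch} did for the Behrens--Fisher problem. In Theorem~\ref{none} it is dense. A pivot would then have to remain one for stationary covariances far outside the model, including nearly degenerate ones. Analytic continuation in a nuisance parameter is a method of \citet{Lin}, and degenerate covariances are used by \citet{PP} to show that autocorrelation robust tests lose their size. Here the degenerate covariance is reached by continuation and need not be approached by the model.

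The negative results concern exact pivotality for a fixed functional of the path. They do not exclude consistent variance estimators, normalizers that change with $N$, or statistics based on disjoint blocks \citep{IM}. We have not treated the estimator of \citet{DK} that multiplies neighboring Fourier ordinates. Two questions remain open: whether a pivotal normalizer exists for an individual $\phi$ covered by neither Theorem~\ref{none} nor Theorem~\ref{some}, and whether a non-quadratic normalizer can beat the threshold of Theorem~\ref{threshold}.

\section{Proofs}\label{proofs}

We write $\lesssim$ for inequality up to a constant and $\|\cdot\|_p$ for the norm of $L^p(\PP)$. Subsample sizes $m,n$ lie in $[s_0N/2,N]$. We put
\[
J_m(\lambda)=\frac1{\sqrt{2\pi m}}\sum_{k=1}^mX_k\e^{-\ii k\lambda},\quad \Xi(\lambda)=\sum_j\psi_j\e^{-\ii j\lambda},\quad \ell(x)=\frac1{1+N|x|},
\]
so that $I_m=|J_m|^2$ and $2\pi f=|\Xi|^2$. Let $\theta(x)=(b_ka_k^2(x))_{k\ge1}$. For a non-negative summable sequence $\tau\ne0$, let $|\tau|=\sum_k\tau_k$ and $\G^\tau=\sum_k\sqrt{\tau_k}\,\mathbb G_k$. The covariance of $\mathbb G_k$ is $K_k(s,t)=s^{k-1}/t^k$ for $s\le t$.

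We often pass to logarithmic time. With $L=\log(1/s_0)$, define
\[
x^\circ(u)=\e^{-u/2}x(\e^{-u}),\quad u\in[0,L],\qquad r_k(u)=\e^{-(k-1/2)u},\qquad R_\tau=\sum_k\tau_kr_k .
\]
Then $(\G^\tau)^\circ$ is stationary with covariance $R_\tau(|u-v|)$. For finite signed measures we write $R[\nu,\nu']=\iint R(|u-v|)\,\nu(\mathrm du)\,\nu'(\mathrm dv)$.

\subsection{Proof of Theorem \ref{fclt}}

Steps 1--3 prove convergence of the finite-dimensional distributions and second moments for $X\in\M_0$, by the method of \citet{BM}. Step~4 extends both to $\M$ by the interpolation method of \citet{LP}. Steps 5 and 6 give the two forms of functional convergence.

\paragraph{Step 1.} Let $X\in\M_0$, and let $\Sigma_m(\lambda)$ be the covariance matrix of $J_m(\lambda)\in\mathbb C=\R^2$. Its trace lies between $\min f$ and $\max f$. So $I_m(\lambda)$ dominates a fixed multiple of a $\chi_1^2$ variable and has bounded moments. As $a<1/4$,
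\begin{align}\label{ui}
\sup_{m,\lambda}\|g(I_m(\lambda))\|_p<\infty\qquad\text{for some }p>2 .
\end{align}
By symmetry we may therefore replace $\int_{-\pi}^\pi$ by $2\int_{\Lambda_N}$, where $\Lambda_N=[N^{-3/4},\pi-N^{-3/4}]$, with an $L^2$ error of order $N^{-3/4}$. By Lemma~\ref{dft},
\[
\Sigma_m(\lambda)=\tfrac12f(\lambda)\,\mathrm{Id}+O\big(\ell(\lambda)+\ell(\pi-\lambda)+N^{-\alpha}\big).
\]
For $\lambda\in\Lambda_N$ and large $N$, these matrices lie in a fixed compact set $\mathcal K$ of positive definite matrices. Write
\[
g(I_m(\lambda))=g_{\Sigma_m(\lambda)}(\zeta_m(\lambda)),\qquad g_\Sigma(z)=g(|\Sigma^{1/2}z|^2),\qquad \zeta_m=\Sigma_m^{-1/2}J_m .
\]
The standard Gaussian mean of $g_\Sigma$ is smooth in $\Sigma$, as one sees by differentiating the $\mathcal N(0,\Sigma)$ density. It equals $\phi(x)$ at $\Sigma=\frac x2\mathrm{Id}$. Hence
\[
\E\widehat\Phi_m-\Phi=O(N^{-3/4}+N^{-\alpha})=o(N^{-1/2}).
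\]

\paragraph{Step 2.} We compute the limiting covariance. Let $\zeta,\zeta'$ be jointly Gaussian standard vectors with cross-covariance matrix $C$. If $h,h'$ are centered and even, their Hermite rank is at least two, so that $|\E h(\zeta)h'(\zeta')|\lesssim\|C\|^2\|h(\zeta)\|_2\|h'(\zeta')\|_2$ \citep[Lemma~1]{Arc}. By Lemma~\ref{dft}, for $\lambda,\mu\in\Lambda_N$,
\begin{align}\label{arcones}
\big|\E\,h(\zeta_m(\lambda))h'(\zeta_n(\mu))\big|\lesssim\big(\ell^2(\lambda-\mu)+N^{-2\alpha}\big)\|h(\zeta)\|_2\|h'(\zeta')\|_2 .
\end{align}
Let $m=\lfloor sN\rfloor$ and $n=\lfloor tN\rfloor$ with $s\le t$. In the double integral for $N\Cov(\widehat\Phi_m,\widehat\Phi_n)$, substitute $\mu=\lambda+v/N$. By \eqref{arcones}, the region $|v|>M$ contributes $O(M^{-1}+N^{1-2\alpha})$.

For fixed $\lambda\in(0,\pi)$ and $v$, Lemma~\ref{dft} shows that $(J_m(\lambda),J_n(\mu))/\sqrt{f(\lambda)}$ converges in law to a circular complex Gaussian pair $(z,z')$ with unit variances and $|\E z\bar z'|^2=(s/t)\sinc^2(sv/2)$. The Laguerre polynomials $P_k$ satisfy $\E P_k(|z|^2)P_l(|z'|^2)=\delta_{kl}|\E z\bar z'|^{2k}$ \citep{Kib}. By \eqref{ui}, Lemma~\ref{laguerre} and dominated convergence, followed by $M\to\infty$,
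\[
N\Cov(\widehat\Phi_m,\widehat\Phi_n)\to4\sum_{k\ge1}\int_0^\pi w^2a_k^2(f)\dd\lambda\;\Big(\frac st\Big)^k\int_\R\sinc^{2k}\Big(\frac{sv}2\Big)\dd v=\sum_{k\ge1}\tau_kK_k(s,t).
\]

\paragraph{Step 3.} We prove asymptotic normality. Let $\Pi_M$ be the projection onto Hermite degrees $1,\dots,2M$. By dominated convergence, $\Sigma\mapsto g_\Sigma$ is continuous into Gaussian $L^2$. Hence $g_\Sigma-\E g_\Sigma-\Pi_Mg_\Sigma\to0$ uniformly on $\mathcal K$ as $M\to\infty$. By \eqref{arcones}, the contribution of this remainder to $\G_N(s)$ tends to zero in $L^2$, uniformly in $N$. It thus suffices to show that the joint cumulants of order $r\ge3$ of the variables
\[
\sqrt N\int_{\Lambda_N}w(\lambda)\,(\Pi_Mg_{\Sigma_m(\lambda)})(\zeta_m(\lambda))\dd\lambda
\]
tend to zero. By the diagram formula, each is bounded by a finite sum of multiples of
\[
N^{r/2}\int_{[0,\pi]^r}\prod_{\{i,j\}\in\Gamma}\big(\ell(\lambda_i-\lambda_j)+N^{-\alpha}\big)\dd\lambda_1\cdots\mathrm d\lambda_r ,
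\]
where $\Gamma$ is a connected multigraph on $r$ vertices, all of even degree. Expand the product, and consider a term in which the edges carrying $\ell$ split the vertices into $c$ components. Integration along a spanning forest gives the factor $(N^{-1}\log N)^{r-c}$. For $c=1$ this suffices. For $c\ge2$, the number of edges leaving a component is positive and even, so at least $c$ edges carry $N^{-\alpha}$. The term is then $O(N^{r/2-\alpha r}\log^rN)=o(1)$.

\paragraph{Step 4.} Let $X\in\M$ and let $g$ be smooth. Fix a finite linear combination $F=\sum_i\beta_i\G_N(s_i)$, and put $m_i=\lfloor s_iN\rfloor$ and $v=\eta^2\sum_{i,l}\beta_i\beta_lK_1(s_i,s_l)$. We regard $F$ as a function of the innovations, with partial derivatives $\partial_j$, and evaluate it at
\[
\varepsilon_j^\gamma=\varepsilon_j\sin\gamma+\xi_j\cos\gamma,\qquad\gamma\in[0,\pi/2],
\]
where $(\xi_j)$ is an independent standard Gaussian white noise. In this step, $O$ and $o$ for random variables hold in every $L^p$, $p<\infty$, uniformly in $\gamma$.

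\medskip\noindent{\bf Step 4.1.} We show that
\begin{gather}
\sum_j(\partial_jF)^2=O(1),\qquad\sum_j(\partial_jF)^4=o(1),\label{first}\\
\sum_j(\partial_j^2F)^2=4v+o(1),\qquad\sum_j\partial_jF\,\partial_j^2F=o(1),\qquad\sum_j\partial_j^3F=o(1).\label{second}
\end{gather}
Rosenthal's inequality gives $J_m(\lambda)=O(1)$ uniformly in $\lambda$. Take fixed frequencies with $2\lambda_i\not\equiv0$ and $\lambda_i\pm\lambda_l\not\equiv0$ modulo $2\pi$ for $i\ne l$. By Lemma~\ref{dft} and Lyapunov's theorem, the $J_m(\lambda_i)$ converge jointly, uniformly in $\gamma$, to independent circular Gaussians with variances $f(\lambda_i)$.

Let $H_{pq}(z)=\partial_z^p\partial_{\bar z}^q\,g(|z|^2)$ and $U=wH_{10}(J_m)$. Then
\begin{align}\label{gradient}
\frac{\partial\widehat\Phi_m}{\partial X_k}=\mathbf 1_{\{1\le k\le m\}}\sqrt{\frac2{\pi m}}\;\Re\,c_{m,k},\qquad c_{m,k}=\int_{-\pi}^\pi U(\lambda)\e^{-\ii k\lambda}\dd\lambda .
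\end{align}
Parseval's identity gives $\sum_k|c_{m,k}|^2=O(1)$ and
\[
\sum_{k\in\mathbb Z}|c_{m,k}|^4=2\pi\iiint U(\lambda_1)\overline{U(\lambda_2)}U(\lambda_3)\overline{U(\lambda_1-\lambda_2+\lambda_3)}\dd\lambda_1\dd\lambda_2\dd\lambda_3 .
\]
For almost every triple, the four factors are asymptotically independent. They are also asymptotically centered, since $H_{10}$ is odd. So the expectation tends to zero, and the bounds on higher moments give $\sum_k|c_{m,k}|^4=o(1)$. As $\partial_jF=\sum_k\psi_{k-j}\,\partial F/\partial X_k$, Young's inequality yields \eqref{first}.

With $\bar\psi_j$ and $\delta_{m,j}$ from Lemma~\ref{dft}, the chain rule gives, for $r\ge1$,
\begin{align}
\partial_j^rF&=O\big(N^{(1-r)/2}\bar\psi_j\big),\label{crude}\\
N^{(r-1)/2}\partial_j^rF&=\sum_i\beta_i\Big(\frac N{2\pi m_i}\Big)^{r/2}\bigg[\mathbf 1_{\{1\le j\le m_i\}}\sum_{p+q=r}\binom rpC_i^{pq}\big((p-q)j\big)+O(\delta_{m_i,j})\bigg],\label{fine}
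\end{align}
where $C_i^{pq}(k)=\int_{-\pi}^\pi w\,\Xi^p\,\overline\Xi{}^{\,q}H_{pq}(J_{m_i})\e^{-\ii k\lambda}\dd\lambda$. For $p\ne q$, the $L^1$ bound for the Dirichlet kernel gives $\sum_{j=1}^mC_i^{pq}((p-q)j)=O(\log N)$. Hence
\begin{align}\label{odd}
\sum_{j=1}^m\partial_jF=O(\log N+N^{1-\alpha})=o(N^{1/2}),\qquad\sum_j\partial_j^3F=o(N^{-1/2}).
\end{align}
We have $H_{11}(z)=(yg'(y))'$ at $y=|z|^2$. Integration by parts shows that its mean under a circular Gaussian law of variance $x$ is $\phi'(x)$. Asymptotic independence at two frequencies then gives $C_i^{11}(0)=2\pi\eta+o(1)$. The sequences $C_i^{20}$ and $C_i^{02}$ have $\ell^2$ norm $O(1)$ by Parseval's identity. So \eqref{fine} implies
\[
\sum_j(\partial_j^2F-d_j)^2=o(1),\qquad d_j=\frac{2\eta}{\sqrt N}\sum_i\frac{\beta_i}{s_i}\mathbf 1_{\{1\le j\le m_i\}} .
\]
Since $\sum_jd_j^2\to4v$, this, \eqref{first} and \eqref{odd} prove \eqref{second}.

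\medskip\noindent{\bf Step 4.2.} Let $h=\chi(F)$ with $\chi(x)=\e^{\ii x}$ or $\chi(x)=x^2$. Then $\frac{\mathrm d}{\mathrm d\gamma}\E h=\sum_j\E[\dot\varepsilon_j\partial_jh]$, where $\dot\varepsilon_j=\mathrm d\varepsilon_j^\gamma/\mathrm d\gamma$. The moment $\E[\dot\varepsilon_j(\varepsilon_j^\gamma)^r]$ vanishes for $r=0,1$ and equals $\kappa_{r+1}\sin^r\!\gamma\cos\gamma$ for $r=2,3$, where $\kappa_3=\E\varepsilon_0^3$. Taylor expansion of $\partial_jh$, $\partial_j^3h$ and $\partial_j^4h$ around $\varepsilon_j^\gamma=0$ therefore gives
\begin{align}\label{expansion}
\frac{\mathrm d}{\mathrm d\gamma}\E h=\cos\gamma\sum_j\E\Big[\frac{\kappa_3\sin^2\gamma}2\partial_j^3h+\frac{\kappa_4\sin^3\gamma}6\partial_j^4h\Big]+O\Big(\sum_j\sup_{0\le t\le1}\E\big[M_j|\partial_j^5h|_{j,t}\big]\Big).
\end{align}
Here $M_j=(1+|\varepsilon_j|+|\xi_j|)^5$, and the subscript $j,t$ means that $\varepsilon_j^\gamma$ is replaced by $t\varepsilon_j^\gamma$. Each $\partial_j^rh$ is a linear combination of terms $\chi^{(n)}(F)\prod_{i=1}^n\partial_j^{r_i}F$ with $\sum_ir_i=r$, and $\chi^{(n)}$ is bounded for $n\ge2$. Call a quantity negligible if it is $o(1)(1+\|\chi'(F)\|_2)$.

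The terms with $r=3$ are negligible by \eqref{first} and \eqref{second}. For $r=4$, the sum $\sum_j|\partial_j^kF|^{4/k}$ is $O(1)$ for $k=2$ and $o(1)$ for $k=1,3,4$, by \eqref{first} and \eqref{crude}. By H\"older's inequality, only the term $3\chi''(F)(\partial_j^2F)^2$ survives.

For the remainder, note that \eqref{crude} persists when $\varepsilon_j^\gamma$ is replaced by $t\varepsilon_j^\gamma$. This replacement thus changes $F$ by $O(1)$ and $\partial_jF$ by $O(N^{-1/2}\bar\psi_j)$. The term with $n=1$ is negligible by \eqref{crude}. The others are bounded by a multiple of $\sum_{k=1}^4|\partial_j^kF|_{j,t}^{5/k}$. Those with $k\ge2$ contribute $O(N^{-1/4})$ by \eqref{crude}. For $k=1$, we pass to $t=0$, where $M_j$ is independent of $\partial_jF$, and then back to $t=1$. This bounds the contribution by a multiple of $\sum_j\E|\partial_jF|^5+o(1)$, which is $o(1)$ by \eqref{first}. Altogether,
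\[
\frac{\mathrm d}{\mathrm d\gamma}\E\chi(F)=2\kappa_4v\sin^3\!\gamma\cos\gamma\;\E\chi''(F)+o(1)\big(1+\|\chi'(F)\|_2\big).
\]
Steps 1--3 give the limits at $\gamma=0$. By Gronwall's lemma, passing to $\gamma=\pi/2$ multiplies the limit of $\E\e^{\ii F}$ by $\e^{-\kappa_4v/2}$ and adds $\kappa_4v$ to that of $\E F^2$. This agrees with \eqref{tau}.

\paragraph{Step 5.} In both cases of the theorem, the second moments of $\G_N$ converge pointwise. They are uniformly bounded, because convergence at $s=1$ gives $\sup_mm\,\E(\widehat\Phi_m-\Phi)^2<\infty$. Let $[s]$ denote $s$ rounded up to a finite grid in $\D$. By dominated convergence,
\[
\E\int\big(\G_N(s)-\G_N([s])\big)^2\rho(\mathrm ds)\to\E\int\big(\G(s)-\G([s])\big)^2\rho(\mathrm ds).
\]
The right-hand side tends to zero with the mesh, since $\G$ has a continuous covariance. Together with finite-dimensional convergence, this proves convergence in $L^2(\rho)$.

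\paragraph{Step 6.} Let $X\in\M_0$ and let $g$ be smooth. The covariance matrix of $(X_1,\dots,X_N)$ has bounded norm. So the Gaussian Poincar\'e inequality \citep[Theorem~2.2]{Pis} gives $\|F-\E F\|_4\lesssim\||\nabla_XF|\|_4$ for smooth $F$. Take $F=\sqrt n\,\widehat\Phi_n-\sqrt m\,\widehat\Phi_m$ with $\delta=(n-m)/N>0$. By \eqref{gradient} and Parseval's identity,
\[
|\nabla_XF|^2\lesssim\int_{-\pi}^\pi|H_{10}(J_n)-H_{10}(J_m)|^2\dd\lambda+\sum_{m<k\le n}|c_{n,k}|^2 .
\]
The integral has $L^2$ norm $O(\delta)$, since $J_n-J_m$ is Gaussian with variance $O(\delta)$. Further, $\E c_{n,k}=0$ because $H_{10}$ is odd, and $|\nabla_Xc_{n,k}|^2\lesssim N^{-1}\int(|H_{20}|^2+|H_{11}|^2)(J_n)\dd\lambda$. A second use of the Poincar\'e inequality gives $\|c_{n,k}\|_4^2\lesssim N^{-1}$. Hence $\E(F-\E F)^4\lesssim\delta^2$.

By Kolmogorov's criterion, the linear interpolation of $m/N\mapsto\sqrt m(\widehat\Phi_m-\E\widehat\Phi_m)$ is tight in the space of continuous functions. With the bias bound of Step~1, this gives asymptotic tightness of $\G_N$ in $\ell^\infty(\D)$. \qed

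\subsection{Proof of Theorem \ref{boxcox}}

If $\phi$ has one of the stated forms, then $\phi'(x)=cx^{p-1}$, and each $a_k(x)$ is a constant multiple of $x^p$. On $\M_0$, the process $\G$ is then a positive multiple of a fixed process. Each $\mathbb G_k$ has full support in $C(\D)$, so $A\G$ is a non-zero Gaussian vector and $V(\G)>0$ almost surely. Hence every quadratic normalizer is pivotal on $\M_0$. If $\phi$ is affine, then $\G=\sqrt{\tau_1}\,\mathbb G_1$ throughout $\M$.

For the converse, suppose that $\G^\tau(1)/V_0(\G^\tau)$ has the same law along a segment of sequences with $|\tau|=1$. By Lemma~\ref{rigid}(a), the continuous covariance kernel of $\G^\tau-\G^\tau(1)$ is the same at both endpoints. Its diagonal is
\[
1+\frac1s-2\sum_{k\ge1}\tau_ks^{k-1},
\]
so the endpoints coincide.

If $V_0$ is pivotal on $\M_0$, this and Lemma~\ref{weights} show that $\bar\theta=\theta(x)/|\theta(x)|$ does not depend on $x$. Its first entry is positive, as $\phi$ is not constant. So $\phi'$ has no zeros, and the continuous function $x\phi''(x)/\phi'(x)=2a_2(x)/a_1(x)$ has a constant square. It is therefore constant, which proves (a). If $V_0$ is pivotal on $\M$, Lemma~\ref{weights}(b) gives in addition $\bar\theta=(1,0,\dots)$, that is, $\phi''=0$. \qed

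\subsection{Proof of Theorem \ref{none}}

Let $x_*(s)=s^{-1/2}$, so that $x_*^\circ\equiv1$. We show that \eqref{coverage} is not constant on $\M_0$ if $cV(x_*)\ne1$. Consider the closed cone
\[
B=\{x^\circ\colon x\in C(\D),\ |x(1)|\le cV(x)\}\subset C[0,L].
\]
If $R\in C^2[0,L]$ and $R(|u-v|)$ is a covariance, let $Z_R$ be the corresponding centered Gaussian process, and put $Q(R)=\PP(Z_R\in B)$. We have $\E(Z_R(u)-Z_R(v))^2\le2|u-v|\sup|R'|$. By Kolmogorov's criterion, $Z_R$ has continuous paths, and its law on $C[0,L]$ is weakly continuous in $R\in C^2[0,L]$.

\paragraph{Step 1.} Let $\sum_kk^2\tau_k<\infty$, and choose $k$ with $\tau_k>0$. The function $t^{k/(2k-1)}$ belongs to the Cameron--Martin space of Brownian motion. So the constant function belongs to that of $\mathbb G_k$. Thus $\G^\tau$ has the law of $\G'+\sigma\zeta$, where $\sigma>0$ and $\zeta$ is a standard normal variable independent of the process $\G'$. The variable $V(\G'+\sigma\zeta)=V(\G')$ is positive with positive probability, because $\G^\tau$ has full support in $C(\D)$. Conditioning on $\G'$ gives
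\[
\PP\big(|\G^\tau(1)|=cV(\G^\tau)\big)=0,\qquad0<Q(R_\tau)<1 .
\]
By Theorem~\ref{fclt}, the limit \eqref{coverage} exists and equals $Q(R_\tau)$. Suppose that it equals the same number $Q_0\in(0,1)$ throughout $\M_0$. Lemma~\ref{weights}(a) and weak continuity then give
\begin{align}\label{cone}
Q\Big(\sum_{i=1}^np_iR_{\theta(x_i)}\Big)=Q_0\qquad\text{for all }n\text{ and all }p_i,x_i>0 .
\end{align}

\paragraph{Step 2.} We show that the linear span $\mathcal V$ of $\{R_{\theta(x)}\colon x>0\}$ is dense in $C^2[0,L]$. The norm of $r_k$ in this space is $O(k^2)$. As $g^{(n)}(0)\ne0$, Lemma~\ref{laguerre}(b) gives
\[
\frac{R_{\theta(x)}-\sum_{k<n}b_ka_k^2(x)\,r_k}{b_na_n^2(x)}\longrightarrow r_n\qquad\text{in }C^2[0,L]\text{ as }x\downarrow0 .
\]
By induction, the closure of $\mathcal V$ contains every $r_n$. The span of the $r_n$ consists of $\e^{-u/2}$ times the polynomials in $\e^{-u}$. It is dense by Weierstrass's theorem.

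\paragraph{Step 3.} Let $\mathcal U$ be the open convex cone of Lemma~\ref{continuation}, and let $R\in\mathcal V\cap\mathcal U$. Write $R=\sum_ic_iR_{\theta(x_i)}$ with real $c_i$, and put $R^0=\sum_iR_{\theta(x_i)}\in\mathcal U$. For small $t\ge0$, the function $(1-t)R^0+tR$ has positive coefficients, so \eqref{cone} applies to it. Lemma~\ref{continuation}(b) gives $Q(R)=Q_0$.

The function $u\mapsto\e^{-u/n}$ lies in $\mathcal U$. By Step~2, there are $R_n\in\mathcal V\cap\mathcal U$ within distance $1/n$ of it. Then $R_n\to1$ in $C^2[0,L]$, so $Z_{R_n}$ converges weakly to $(\zeta x_*)^\circ$ with $\zeta$ standard normal. At $x=\zeta x_*$, the continuous functional $|x(1)|-cV(x)$ equals $|\zeta|(1-cV(x_*))$. This is almost surely non-zero and has a deterministic sign. Hence $Q_0=Q(R_n)$ tends to $0$ or $1$, which contradicts $Q_0\in(0,1)$. \qed

\subsection{Proof of Theorem \ref{some}}

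\paragraph{Step 1.} The function $x^p(\log x)^n$ corresponds in \eqref{laplace} to $\partial_p^n\{y^p/\Gamma(p+1)\}$. So $g$ is admissible, and its dilates $g(x\,\cdot)$ span a finite-dimensional space. If $\phi$ is a polynomial, so is $g$. By Lemma~\ref{laguerre}(a), the sequences $(a_k(x))_k$ span a finite-dimensional subspace of $\ell^2$, and hence the $\theta(x)$ span one of $\ell^1$. Thus all limit covariances $R_\tau$, together with $r_1$, lie in a finite-dimensional space $\mathcal R$ of continuous functions on $[0,\infty)$ that vanish at infinity. This space does not depend on $w$.

It suffices to find finitely supported signed measures $\nu_0=\delta_0,\nu_1,\dots,\nu_q$ on $[0,\infty)$ with
\begin{align}\label{orthonormal}
R[\nu_i,\nu_j]=\delta_{ij}R(0),\qquad R\in\mathcal R .
\end{align}
Indeed, choose $L$ beyond their supports and put $V^2(x)=q^{-1}\sum_{j=1}^q(\int x^\circ\dd\nu_j)^2$. The case $R=r_1$, $i=0$ of \eqref{orthonormal} shows that $V$ is unchanged by adding constants. The variables $\int\G^\circ\dd\nu_j$, $0\le j\le q$, are i.i.d.\ centered normal, and the first is $\G(1)$. So $T$ has the $t_q$ distribution.

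\paragraph{Step 2.} Suppose that $\nu_0,\dots,\nu_{j-1}$ have been found. The functions $u\mapsto R[\delta_u,\nu_i]$ with $R\in\mathcal R$ and $i<j$ span a finite-dimensional space $\mathcal F$ of functions vanishing at infinity. Choose a basis $(F_k)$ of $\mathcal F$, a basis $(R_k)$ of $\mathcal R$, and points $v_k,u_k\ge0$ with $F_k(v_l)=\delta_{kl}$ and $R_k(u_l)=\delta_{kl}$. For $M>0$ and $z\in\R^{\dim\mathcal R}$, put
\[
\mu=\delta_M+\sum_kz_k\delta_{M+u_k},\qquad\nu=\mu-\sum_k\Big(\int F_k\dd\mu\Big)\delta_{v_k}.
\]
Then $\nu$ annihilates $\mathcal F$, so $R[\nu,\nu_i]=0$ for $i<j$. As $M\to\infty$, the coefficients $\int F_k\dd\mu$ tend to zero uniformly in $|z|\le1$. Therefore
\[
D_k(z):=R_k[\nu,\nu]-R_k(0)=2z_k+O(|z|^2)+o(1),
\]
where the $O$-term does not depend on $M$. For large $M$, the continuous map $z\mapsto z-D(z)/2$ sends a small closed ball around zero into itself. By Brouwer's theorem, $D$ has a zero. The corresponding $\nu$ serves as $\nu_j$. \qed

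\subsection{Proof of Theorem \ref{threshold}}

Here $\G=\sqrt{\tau_1}\,\mathbb G_1+\sqrt{\tau_2}\,\mathbb G_2$. Since $b_1=1$ and $b_2=2/3$, we have $\tau_1=6\tau_2$ on $\M_0$.

\paragraph{Step 1.} Let $\nu$ be a finite signed measure on $[0,L]$ with
\begin{align}\label{moments}
\int r_1\dd\nu=\int r_2\dd\nu=0 .
\end{align}
Then $h(u)=\int_{[0,u]}(\e^{3(u-v)/2}-\e^{(u-v)/2})\,\nu(\mathrm dv)$ is Lipschitz and vanishes outside $(0,L)$. As distributions on $\R$,
\begin{align}\label{ode}
\nu=h''-2h'+\tfrac34h .
\end{align}
Conversely, a measure of the form \eqref{ode} with compactly supported $h$ satisfies \eqref{moments}. The Fourier transforms obey $|\hat\nu(t)|^2=(t^2+\frac14)(t^2+\frac94)|\hat h(t)|^2$, and $\e^{-a|u|}$ has Fourier transform $2a/(t^2+a^2)$. By Plancherel's theorem,
\begin{align}\label{forms}
r_1[\nu,\nu]=\int\big(h'^2+\tfrac94h^2\big),\qquad r_2[\nu,\nu]=\int\big(3h'^2+\tfrac34h^2\big).
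\end{align}
These agree exactly when $\int h'^2=\frac34\int h^2$.

\paragraph{Step 2.} Let $V(x)=\|Ax\|$ be pivotal on $\M$ and of rank at least $q$. The functionals $x\mapsto\langle Ax,y\rangle$ have the form $\int x^\circ\dd\nu$, where $\nu$ ranges over a linear space of finite signed measures of dimension at least $q$. As $A1=0$, they satisfy $\int r_1\dd\nu=0$. This means that $\mathbb G_1(1)$ is independent of $A\mathbb G_1$.

By Lemma~\ref{weights}, the law of $T$ is constant on the segment from $(1,0)$ to $(\frac67,\frac17)$. Lemma~\ref{rigid}(a) gives $r_1[\nu,\nu]=r_2[\nu,\nu]$, and Lemma~\ref{rigid}(b) gives $\int r_2\dd\nu=0$. By Step~1, there is a $q$-dimensional subspace of $H_0^1(0,L)$ on which $\int h'^2=\frac34\int h^2$. The min--max principle bounds the $q$th Dirichlet eigenvalue: $(q\pi/L)^2\le3/4$. Equivalently, $s_0\le\e^{-2\pi q/\sqrt3}$.

\paragraph{Step 3.} Let $\omega=\sqrt3/2$ and $L_0=\pi/\omega$, and assume $L\ge qL_0$. For $h(u)=\omega^{-1}\sin(\omega u)\mathbf 1_{[0,L_0]}(u)$, formula \eqref{ode} gives
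\[
\nu=\delta_0+\delta_{L_0}-2\cos(\omega u)\mathbf 1_{[0,L_0]}(u)\dd u,\qquad\int x^\circ\dd\nu=\Delta(x).
\]
Both forms in \eqref{forms} equal $2L_0=4\pi/\sqrt3$. The translates of $h$ by $jL_0$, $0\le j<q$, have non-overlapping supports, so they are orthogonal for both forms. They correspond to the functionals $\varrho^{\,j/2}\Delta(x(\varrho^{\,j}\cdot))$. At $x=\G$, these are independent normal variables with variance $(4\pi/\sqrt3)\Var\G(1)$. By \eqref{moments}, they vanish on constants and are independent of $\G(1)$. Hence \eqref{Vq} yields the $t_q$ distribution. \qed

\subsection{Proof of Proposition \ref{conservative}}

Assume $|\tau|=1$ and write $\mathbb G_k(s)=s^{k-1}\mathbb G_k(1)+Y_k(s)$, so that $Y_k$ is independent of $\mathbb G_k(1)$. The process $Y_k^\circ$ is an Ornstein--Uhlenbeck process started at zero. Its Cameron--Martin space is $\{h\in H^1(0,L)\colon h(0)=0\}$, with squared norm
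\[
\|h\|_{(k)}^2=\frac1{2k-1}\int\big(h'+(k-\tfrac12)h\big)^2=\frac1{2k-1}\int h'^2+\frac{2k-1}4\int h^2+\frac{h^2(L)}2 .
\]
Wirtinger's inequality and the assumption on $s_0$ give $\int h'^2\ge(\pi/2L)^2\int h^2\ge\frac{2d-1}4\int h^2$. So, for $k\le d$,
\[
\|h\|_{(1)}^2-\|h\|_{(k)}^2=\frac{2k-2}{2k-1}\Big(\int h'^2-\frac{2k-1}4\int h^2\Big)\ge0 .
\]
By duality, the covariance of each $Y_k$ dominates that of $Y_1$, and hence so does that of $\sum_k\sqrt{\tau_k}Y_k$. Thus $\G$ has the law of $Y_1+W$, where $W$ is independent of $Y_1$ and $W(1)$ is standard normal. By the inequality of \citet{And}, a shift cannot increase the centered Gaussian measure of a symmetric convex set. Conditioning on $W$ and using $Y_1(1)=0$, we obtain
\[
\PP(|T|>c)=\PP\big(cV(Y_1+W)<|W(1)|\big)\le\PP\big(cV(Y_1)<|W(1)|\big).
\]
Since $V(Y_1)=V(\mathbb G_1)$ is independent of $\mathbb G_1(1)$, this is the claim. \qed

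\appendix
\section{Auxiliary Results}\label{aux}

The first lemma uses the boundary estimate from Section~4.1 of \citet{DK}.

\begin{lemma}\label{dft}
Let $\Xi_{m,j}(\lambda)=\sum_{l\colon1\le j+l\le m}\psi_l\e^{-\ii l\lambda}$, so that $J_m(\lambda)=(2\pi m)^{-1/2}\sum_j\varepsilon_j\e^{-\ii j\lambda}\Xi_{m,j}(\lambda)$. Put
\[
\bar\psi_j=\sum_{k=1}^N|\psi_{k-j}|,\qquad\delta_{m,j}=\sup_\lambda\big|\Xi_{m,j}(\lambda)-\mathbf 1_{\{1\le j\le m\}}\Xi(\lambda)\big| .
\]
Then $|\Xi_{m,j}|\le\bar\psi_j\lesssim1$, $\sum_j\bar\psi_j\lesssim N$ and $\sum_j\delta_{m,j}\lesssim N^{1-\alpha}$. For $m\le n$, uniformly in $\lambda,\mu\in\R$,
\begin{align}\label{dftcov}
\E J_m(\lambda)\overline{J_n(\mu)}=\frac{\Xi(\lambda)\overline{\Xi(\mu)}}{2\pi\sqrt{mn}}\sum_{j=1}^m\e^{-\ii j(\lambda-\mu)}+O(N^{-\alpha}).
\end{align}
For $\lambda,\mu\in[0,\pi]$, all covariances between the real and imaginary parts of $J_m(\lambda)$ and those of $J_n(\mu)$ are $O(\ell(\lambda-\mu)+N^{-\alpha})$.
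\end{lemma}

\begin{proof}
The bounds on $\bar\psi_j$ are immediate. The coefficient $\psi_l$ contributes to $\delta_{m,j}$ for at most $2\min(|l|,m)\le2N^{1-\alpha}|l|^\alpha$ indices $j$. With \eqref{model}, this gives the bound on $\sum_j\delta_{m,j}$ and hence \eqref{dftcov}. The sum in \eqref{dftcov} has modulus at most $\min(m,1/|\sin\frac{\lambda-\mu}2|)$. For the last claim, apply this with $\pm\mu$, and use $\sin\frac{\lambda+\mu}2\ge|\sin\frac{\lambda-\mu}2|\ge|\lambda-\mu|/\pi$.
\end{proof}

\begin{lemma}\label{laguerre}
\begin{enumerate}
\item[\textnormal{(a)}] If $g$ is admissible, then $\phi\in C^\infty(0,\infty)$ and
\[
g(xy)=\phi(x)+\sum_{k\ge1}(-1)^ka_k(x)P_k(y)\qquad\text{in }L^2(\e^{-y}\mathrm dy),
\]
where $P_k$ are the Laguerre polynomials. The map $x\mapsto\theta(x)\in\ell^1$ is continuous and has no zeros.
\item[\textnormal{(b)}] If $g$ is smooth, this map is continuous for the norm $\sum_kk^2|\tau_k|$. For $n\ge1$, as $x\downarrow0$,
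\[
a_n(x)=g^{(n)}(0)x^n+o(x^n),\qquad\sum_{k>n}k^2a_k^2(x)=O(x^{2n+2}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Differentiate $\phi(x)=\int g(y)x^{-1}\e^{-y/x}\dd y$, using
\[
x^k\partial_x^k\big(x^{-1}\e^{-y/x}\big)=(-1)^kk!\,P_k(y/x)\,x^{-1}\e^{-y/x}.
\]
This identifies the Laguerre coefficients. The rest follows because $0<b_k\le1$, the function $g$ is not constant, and $x\mapsto g(x\,\cdot)$ is continuous in $L^2(\e^{-y}\mathrm dy)$.

(b) The operator $\mathcal L=y\partial_y^2+(1-y)\partial_y$ is symmetric on smooth functions, and $\mathcal LP_k=-kP_k$. So continuity follows from that of $x\mapsto\mathcal L[g(x\,\cdot)]$. By \eqref{laplace}, $\phi^{(n)}(0)=n!\,g^{(n)}(0)$, which gives the first expansion. Let $h$ be $g$ minus its Taylor polynomial of degree $n$ at zero. Then $h(x\,\cdot)$ and $g(x\,\cdot)$ have the same Laguerre coefficients beyond degree $n$. Hence
\[
\sum_{k>n}k^2a_k^2(x)\le\int_0^\infty\big(x^2yh''(xy)+x(1-y)h'(xy)\big)^2\e^{-y}\dd y=O(x^{2n+2}).\qedhere
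\]
\end{proof}

\begin{lemma}\label{weights}
Let $\mathcal T_0$ and $\mathcal T$ be the $\ell^1$ closures of the sets of normalized weights $\tau/|\tau|$ that arise from $\M_0$ and $\M$.
\begin{enumerate}
\item[\textnormal{(a)}] $\mathcal T_0$ contains the normalization of every finite sum $\sum_ip_i\theta(x_i)$ with $p_i,x_i>0$. For smooth $g$, the approximation also holds in the norm $\sum_kk^2|\tau_k|$.
\item[\textnormal{(b)}] For smooth $g$, the set $\mathcal T$ contains a segment from $(1,0,\dots)$ to a point of $\mathcal T_0$.
\item[\textnormal{(c)}] If a quadratic normalizer is pivotal on $\M_0$ (on $\M$), then $\G^\tau(1)/V(\G^\tau)$ has the same law for all $\tau$ in $\mathcal T_0$ (in $\mathcal T$).
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every smooth, positive, even and periodic $f$ occurs in $\M_0$, with $\Xi=\sqrt{2\pi f}$. Take an even step function that equals $x_i$ on a set whose $w^2\mathrm d\lambda$ measure is proportional to $p_i$. Approximate it almost everywhere by such $f$ with values in $[\min x_i,\max x_i]$. Then apply Lemma~\ref{laguerre} and dominated convergence.

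(b) We have $a_1(0+)=0$ and $a_1(x_0)\ne0$ for some $x_0$. Choose a symmetric set $S$ with $\int_Sw\ne0$. Approximating a function equal to $x_0$ on $S$ and to a small constant elsewhere gives an $f$ with $\eta\ne0$. Now let $\kappa_4$ run through $[0,\infty)$ in \eqref{tau}. All these values are attained by three-point distributions.

(c) We have $\E\|\G^\tau-\G^{\tau'}\|_{L^2(\rho)}^2\lesssim\sum_k|\tau_k-\tau_k'|$. So the law of the ratio is weakly continuous in $\tau$.
\end{proof}

\begin{lemma}\label{rigid}
For $t\in[0,1]$, let $(\zeta_t,W_t)$ be a centered Gaussian pair, where $\zeta_t$ is standard normal and $W_t$ takes values in a separable Hilbert space. Suppose that the joint covariance is affine in $t$, and that $\zeta_t/\|W_t\|$ is almost surely finite with a law free of $t$.
\begin{enumerate}
\item[\textnormal{(a)}] $W_0$ and $W_1$ have the same covariance.
\item[\textnormal{(b)}] If $\zeta_0$ is independent of $W_0$, then $\zeta_1$ is independent of $W_1$.
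\end{enumerate}
\end{lemma}

\begin{proof}
(a) The covariance $C_t$ of $W_t$ is non-zero, so $\log\|W_t\|$ is integrable. Its mean $\E\log|\zeta_t|-\E\log(|\zeta_t|/\|W_t\|)$ does not depend on $t$. By Frullani's integral,
\[
\E\log\|W_t\|^2=\int_0^\infty\Big(\e^{-v/2}-\det(\mathrm{Id}+vC_t)^{-1/2}\Big)\frac{\mathrm dv}v .
\]
The second derivative of $t\mapsto-\log\det(\mathrm{Id}+vC_t)$ is
\[
v^2\big\|(\mathrm{Id}+vC_t)^{-1/2}(C_1-C_0)(\mathrm{Id}+vC_t)^{-1/2}\big\|_{\mathrm{HS}}^2 .
\]
If $C_0\ne C_1$, then $\det(\mathrm{Id}+vC_t)^{-1/2}$ is strictly convex in $t$ for every $v>0$. So $\E\log\|W_t\|^2$ is strictly concave, a contradiction.

(b) Write $W_t=y_t\zeta_t+Y_t$ with a deterministic vector $y_t$ and with $Y_t$ independent of $\zeta_t$. For small $c>0$, the event $\{|\zeta_t|\le c\|W_t\|\}$ lies between the two events $\{|\zeta_t|\le c\|Y_t\|/(1\pm c\|y_t\|)\}$. Hence
\[
\lim_{c\downarrow0}c^{-1}\PP(|\zeta_t|\le c\|W_t\|)=\sqrt{2/\pi}\;\E\|Y_t\| ,
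\]
and $\E\|Y_t\|$ is constant. With $y_0=0$ and (a), we obtain $\E\|Y_1\|=\E\|W_0\|=\E\|Y_1+y_1\zeta_1\|$. If $y_1\ne0$, then $z\mapsto\|Y_1+y_1z\|$ is convex and not affine. Jensen's inequality is then strict, a contradiction.
\end{proof}

For $R\in C^2[0,L]$, define a bounded self-adjoint operator $\mathcal A_R$ on $\R\oplus L^2[0,L]$ by
\[
\langle\mathcal A_R(c,h),(c,h)\rangle=R(0)c^2+2c\int R'h-2R'(0)\int h^2-\iint R''(|u-v|)h(u)h(v)\dd u\dd v .
\]
Formally, this is the covariance of $(Z_R(0),Z_R')$. Let $\mathcal U$ be the set of all $R$ with $\mathcal A_R\ge\delta\,\mathrm{Id}$ for some $\delta>0$.

\begin{lemma}\label{continuation}
\begin{enumerate}
\item[\textnormal{(a)}] $\mathcal U$ is an open convex cone in $C^2[0,L]$, and $R(|u-v|)$ is a covariance for every $R\in\mathcal U$. It contains $u\mapsto\e^{-au}$ for all $a>0$, and $R_\tau$ whenever $\sum_kk^2\tau_k<\infty$.
\item[\textnormal{(b)}] Let $B\subset C[0,L]$ be a Borel set invariant under positive scaling, and let $R^0,R^1\in\mathcal U$. If $t\mapsto\PP(Z_{(1-t)R^0+tR^1}\in B)$ is constant for small $t\ge0$, then it is constant on $[0,1]$.
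\end{enumerate}
\end{lemma}

\begin{proof}
(a) The map $R\mapsto\mathcal A_R$ is linear and bounded, so $\mathcal U$ is an open convex cone. The vectors $\iota_u=(1,\mathbf 1_{[0,u]})$ span a dense subspace, and direct integration gives
\begin{align}\label{iota}
\langle\mathcal A_R\iota_u,\iota_v\rangle=R(|u-v|).
\end{align}
So each $R\in\mathcal U$ defines a covariance.

Let $M(c,h)=(z(0),z')$, where $z'=-az+\sqrt{2a}\,h$ and $z(0)=c$. This operator is bounded with bounded inverse, and $\langle M^*\iota_u,M^*\iota_v\rangle=\e^{-a|u-v|}$. For $R(u)=\e^{-au}$ we thus have $\mathcal A_R=MM^*$, so $R\in\mathcal U$. Finally, $\mathcal A_{R_\tau}\ge\tau_k\mathcal A_{r_k}$ for every $k$.

(b) The operator $\mathcal A_R+2R'(0)\,\mathrm{Id}$ is Hilbert--Schmidt. In particular, $R'(0)<0$ on $\mathcal U$. Rescaling $R^1$ only reparametrizes the probabilities along the segment. We may therefore assume that $S=R^1-R^0$ satisfies $S'(0)=0$, so that $\mathcal A_S$ is Hilbert--Schmidt. It suffices to show that $t\mapsto\PP(Z_{R+tS}\in B)$ is analytic near zero for every $R\in\mathcal U$.

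Let $(v_j)$ be an orthonormal eigenbasis of $\mathcal A_R^{-1/2}\mathcal A_S\mathcal A_R^{-1/2}$, with eigenvalues $\beta_j$, so that $\sum_j\beta_j^2<\infty$. By \eqref{iota}, for small real $t$, the process $Z_{R+tS}$ has the law of
\[
u\mapsto\sum_j\zeta_j\langle\mathcal A_R^{1/2}v_j,\iota_u\rangle,\qquad\zeta_j\sim\mathcal N(0,1+t\beta_j)\text{ independent}.
\]
The series converges uniformly almost surely, because its terms are independent and symmetric and its sum has a continuous version \citep{IN}. So the probability in question is that of a fixed set $B'\subset\R^{\mathbb N}$ under this product measure.

For complex $|z|<1$, put $p_z(x)=(1+z)^{-1/2}\exp\{zx^2/(2+2z)\}$. For standard normal $\zeta$ we have $\E p_z(\zeta)=1$ and $\E|p_z(\zeta)|^2=(1-|z|^2)^{-1/2}$. Under the standard Gaussian product measure, the martingales $\prod_{j\le n}p_{t\beta_j}(\zeta_j)$ therefore converge in $L^2$, uniformly for $t$ in a complex disc around zero. Their integrals over $B'$ are holomorphic in $t$, and so is the limit. For real $t$, the limit of the martingales is the density of the product measure above. This proves analyticity.
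\end{proof}

\end{document}
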